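# THE WORST STARTING POINT OF A CRITICAL BRANCHING PARTICLE SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact sampler of Andrieu, Chopin, Doucet and Rubenthaler runs a critical branching process from all starting points at once, with the same random numbers, and has to compete with the largest population obtained. We determine the size of this population for dynamics $x\mapsto Ax+\text{noise}$ and a compactly supported potential. It depends on the entropy $h$ of $A$ and on an integer $D$ read from its Jordan form. From any fixed point the process dies out, but exceptional starting points survive with positive probability if and only if $h>0$ or $D\ge2$. If $h>0$, the largest population at time $n$ is, on survival, equivalent to $\kappa hn^2$, where $\kappa$ is Yaglom's constant. If $h=0$ and $D\ge2$, it is equivalent to $\kappa(D-1)n\log n$ with positive probability. Consequently, coupling from the past coalesces with polynomially many particles whether or not the dynamics contract.

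*Key words and phrases.* Coupling from the past, Critical branching process, Common random numbers, Entropy, Exceptional points.

## 1. Introduction

Let $X_{k+1}=AX_k+V_{k+1}$ be an autoregressive chain in $\mathbb R^d$, and let $G_k$ be bounded nonnegative potentials. The Feynman–Kac law on paths of length $T$ is

$$\pi(\varphi)\propto\mathbb E\Big(\varphi(X_1,\dots,X_T)\prod_{k=1}^{T-1}G_k(X_k)\Big).$$

In [ACDR16], exact samples of $\pi$ are obtained by coupling from the past. A critical branching forest with $n_1$ roots is compared with a second forest, grown around a "coloured" trajectory. To certify coalescence, the final population of the second forest is maximised over all coloured trajectories, with the random numbers held fixed. The authors assume that $A$ is a contraction. For a Gaussian filter, they bound this supremum by a power of $T$ with exponent larger than 5.

We ask how large the supremum really is, and whether contraction is needed. The underlying question is this: *how large can a critical branching process be made by choosing its starting point after seeing its random numbers?*

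The answer involves two invariants,

$$h=\sum_{|\lambda|>1}\log|\lambda|,\qquad D=\sum_{\text{blocks with }|\lambda|=1}\frac{m(m+1)}2. \tag{1.1}$$

The first sum is over the eigenvalues of $A$, with multiplicity, and is the topological entropy [Bow71]. The second is over the complex Jordan blocks of $A$, where $m$ is the size of the block. It also appears in the growth of nilpotent groups [Bas72].

Table 1 summarises our results for a fixed compactly supported potential. The last column is the order of $n_1$ at which the probability of coalescence passes from 0 to 1.

| Case | Surviving starting points | Largest population at time $n$ | Threshold |
|---|---|---|---|
| $h=0,\ D=0$ | no | eventually 0 | $T$ |
| $h=0,\ D=1$ | no | eventually 0 | $T^{2+o(1)}$ |
| $h=0,\ D\ge2$ | with positive probability | $\sim\kappa(D-1)n\log n$ with positive probability | $T^2\log T$ |
| $h>0$ | with positive probability | $\sim\kappa hn^2$ a.s. on survival | $T^3$ |

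TABLE 1. The four regimes.

We also treat the Gaussian filter of [ACDR16] with its random observations. There we prove upper bounds only. The exponent drops to $1+o(1)$ under contraction and is at most $3+o(1)$ without it. All these results concern the branching coupling. A different exact sampler, which takes no supremum and has quadratic cost under regularity assumptions, is given in [LDL14].

Three other bodies of work are close to ours. In dynamical percolation on a regular tree there are no exceptional times at criticality [HPS97], and our case $D=1$ is the analogous borderline. When $h>0$, our populations resemble slices of a random fractal at its critical dimension. Uniform estimates for slices can be found in [PR16, SS18]. Finally, the square root of a large critical population moves like a random walk. This produces quadratic maxima for local times in the plane and on trees [DPRZ01, Abe18], and it explains our $n^2$. We know of no earlier result giving the asymptotics in Table 1. The proofs borrow the embedded branching argument of [Big76], the fractional moments of [KP76], and the classical computation behind Yaglom's theorem (see [HHKW22] for general type spaces).

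The paper is organised as follows. Section 2 defines the coupled processes. Section 3 decides when some starting point survives. Section 4 computes the supremum. Section 5 draws the consequences for the sampler in two examples. Two technical lemmas are proved in the Appendix.

## 2. Branching processes with common random numbers

### 2.1. Branching process.

We fix an invertible matrix $A$ and an integer $q\ge2$.

**Hypothesis 1.** *The noise density $f$ is continuous and positive. The function $g:\mathbb R^d\to[0,1]$ is $\ell$-Lipschitz, compactly supported and not identically zero.*

A particle at $x$ has $q$ children with probability $g(x)$, and none otherwise. To couple all starting points, we attach to each vertex $u$ of the $q$-ary tree a uniform variable $U_u$ on $(0,1]$ and a variable $V_u$ of density $f$, all independent. We write $|u|$ for the generation of $u$, and $v\preceq u$ if $v$ is $u$ or an ancestor of $u$. The variables of generations at most $n$ generate $\mathcal F_n$.

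Set $X_\emptyset(x)=x$ and $X_{uj}(x)=AX_u(x)+V_{uj}$, so that

$$X_u(x+z)=X_u(x)+A^{|u|}z. \tag{2.1}$$

The *cell* of $u$ is the compact set

$$\Delta_u=\{x:\ U_v\le g(X_v(x))\text{ for all }v\preceq u\},$$

and $|\Delta_u|$ is its volume. We define

$$N_n(x)=\#\{|u|=n:x\in\Delta_u\},\qquad S_n=\sup_xN_n(x),\qquad Z_n=\#\{|u|=n:\Delta_u\ne\emptyset\}.$$

Thus $N_n(x)$ counts the particles of generation $n$ that have children. By compactness, the event $\mathcal S=\{Z_n>0\text{ for all }n\}$ is the event that the process survives from some starting point.

Let $K$ be a closed ball containing the 1-neighbourhood of the support of $g$. On bounded functions on $K$, consider the mean operator

$$R\varphi(x)=q\int f(y-Ax)g(y)\varphi(y)\,dy.$$

Its kernel with respect to $g(y)dy$ is bounded above and away from zero. By Birkhoff's theorem [Bir57], it has a positive leading eigenvalue, and its normalised powers converge exponentially fast to a positive projection of rank one.

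**Hypothesis 2.** *The process is critical: the leading eigenvalue of $R$ is 1.*

So there are a continuous $\psi>0$ on $K$, a probability $\nu$ and $\rho<1$ such that $R\psi=\psi$, $\nu R=\nu$, $\nu(\psi)=1$ and

$$\|R^n\varphi-\nu(\varphi)\psi\|_\infty\le C\rho^n\|\varphi\|_\infty. \tag{2.2}$$

Yaglom's constant is

$$\kappa=\frac{q-1}{2q}\,\nu(\psi^2).$$

Hypotheses 1 and 2 are in force everywhere except in Section 5.2. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

### 2.2. Perturbed processes.

A *perturbation of size $\varepsilon$* is a sequence of measurable functions $g_k:\mathbb R^d\to[0,1]$, vanishing outside $K$, with $\sum_k\|g_k-g\|_1\le\varepsilon$. The perturbed process starts from finitely many particles in $K$. A particle at $x$ in generation $k-1$ makes $q$ independent draws $y=Ax+V$, and each is kept with probability $g_k(y)$. We write $N_k$ for the number of particles kept in generation $k$. Their *mass* $W_k$ is the sum of $\psi$ over their positions.

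**Lemma 2.1.** *Each statement below holds for perturbations of size at most $\varepsilon_0$ and integers $L\ge1/\varepsilon_0$. The constants $\varepsilon_0,c,C$ depend on the parameter fixed in that statement.*

1. *Fix $\theta\in(0,1/\kappa)$. If $g_k\ge g$ and there is one initial particle, then $\mathbb P(\max_{k\le L}W_k\ge w)\le CL^{-1}e^{-\theta w/L}$ for $w\ge L$.*
2. *Fix $b>0$. With one initial particle, $\mathbb P(W_L\ge bL)\ge c/L$ and $\mathbb E(W_L^2)\le CL$.*
3. *Fix $\eta>0$. If $w\ge L/\varepsilon_0$ and $W_0\ge(1-\varepsilon_0)w$, then*
$$\mathbb P\big(W_L\ge(1+\eta)^2w\big)\ge\exp\Big(-\frac{(1+\eta)\eta^2w}{\kappa L}\Big).$$
4. *Fix $\eta>0$. There is an integer $j_0$ such that $\mathbb P(|N_{j_0}-W_0|>\eta w)\le2e^{-cw}$ for $w\ge W_0$.*

The proof is in Section 6.1.

### 2.3. Dominating processes.

The relevant distance between starting points is

$$\|z\|_n=\sum_{k=0}^n|A^kz|.$$

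Let $B_n$ be its closed unit ball and $\Gamma_n=1/|B_n|$. Lemma 6.1 shows that

$$\Gamma_n\asymp e^{hn}n^D\qquad(n\ge1). \tag{2.3}$$

For $k\le n$, set $r_k=\sup_{z\in B_n}|A^kz|\le1$. Choose $e_1,\dots,e_d\in B_n$ with maximal determinant. By Cramer's rule, the points of $B_n$ have coordinates in $[-1,1]$ in this basis. Hence

$$\sum_{k\le n}r_k\le\sum_i\|e_i\|_n\le d. \tag{2.4}$$

For $\varepsilon\le1$, a maximal separated set gives a covering of $K$ by at most $C\varepsilon^{-d}\Gamma_n$ sets $x_i+\varepsilon B_n$, with $x_i\in K$. From each $x_i$, we run the perturbed process with the same variables $(U_u,V_u)$ and with

$$g_k=\min(1,g+\ell\varepsilon r_k)\mathbf 1_K,\qquad 1\le k\le n.$$

This perturbation has size at most $C\varepsilon$. By (2.1), the process contains every $u$ with $|u|\le n$ whose cell meets $x_i+\varepsilon B_n$. We call these the *dominating processes of mesh $\varepsilon$*.

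The mean operators $R_k$ of any perturbation satisfy $R_k\psi\le(1+C\|g_k-g\|_1)\psi$. So, for the dominating processes, products of consecutive $R_k$ are uniformly bounded.

## 3. Exceptional starting points

### 3.1. Number and volume of the cells.

Let $Z_n^\varepsilon$ be the number of nonempty cells of generation $n$ with volume less than $\varepsilon^d/\Gamma_n$.

**Lemma 3.1.** *For all $n$ and $\varepsilon\in(0,1]$,*

$$\mathbb E\sum_{|u|=n}|\Delta_u|^2\le\frac C{\Gamma_n},\qquad \mathbb E(Z_n)\asymp\Gamma_n,\qquad \mathbb E(Z_n^\varepsilon)\le C\varepsilon\Gamma_n.$$

*In particular, almost surely every nonempty cell has positive volume.*

*Proof.* If $0<|y|\le\operatorname{diam}K$, at most $C/|y|$ translations by $y$ move the support of $g$ off itself. The triangle inequality then gives $\|g-g(\cdot+y)\|_1\ge c|y|$.

The vertices whose cells contain both $x$ and $x+z$ evolve as a perturbed process with $g_k=\min(g,g(\cdot+A^kz))$. If $|A^kz|>\operatorname{diam}K$, then $g_k=0$. Otherwise $\|g-g_k\|_1\ge c|A^kz|$, so $R_k\psi\le e^{-c|A^kz|}\psi$. Therefore

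$$\mathbb E\,\#\{|u|=n:\ x,x+z\in\Delta_u\}\le Ce^{-c\|z\|_n}\mathbf 1_K(x).$$

Integrating in $x$ and $z$ gives the first bound.

Since $\mathbb E\sum_{|u|=n}|\Delta_u|=\int g\,R^n1\ge c$, the Cauchy–Schwarz inequality gives $\mathbb E(Z_n)\ge c\Gamma_n$. The dominating processes of mesh 1 give the reverse bound.

Now fix $u$ with ancestral line $u_0,\dots,u_n$, and put $\delta_k=\ell\varepsilon r_k$. Let $\Omega_u$ be the event that some $x$ satisfies $U_{u_k}+\delta_k\le g(X_{u_k}(x))$ for all $k$. On $\Omega_u$, the cell contains a translate of $\varepsilon B_n$. Translating the uniform variables gives

$$\mathbb P(\Omega_u)=\mathbb P(\Delta_u\ne\emptyset,\ U_{u_k}>\delta_k\text{ for all }k).$$

It follows that

$$\mathbb E(Z_n^\varepsilon)\le\sum_{k=0}^n\ \sum_{|u|=n}\mathbb P(\Delta_u\ne\emptyset,\ U_{u_k}\le\delta_k).$$

In a dominating process of mesh 1, the condition $U_{u_k}\le\delta_k$ replaces $R_k$ by an operator of norm at most $C\delta_k$. For $k=0$, it contributes a factor at most $\delta_0$. The inner sum is thus at most $C\Gamma_n\delta_k$, and (2.4) concludes. □

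### 3.2. Survival.

Since $R\psi=\psi$, the sequence

$$Y_n=\sum_{|u|=n}y_u,\qquad y_u=\int_{\Delta_u}\psi(X_u(x))\,dx\asymp|\Delta_u|,$$

is a nonnegative martingale. We denote its limit by $Y_\infty$.

**Theorem 3.2.** *If $h=0$ and $D\le1$, then $\mathbb P(\mathcal S)=0$. Otherwise $\mathbb P(\mathcal S)\ge\mathbb P(Y_\infty>0)>0$. If $h>0$, then $\mathcal S=\{Y_\infty>0\}$ almost surely.*

We use two elementary facts. First, if $0\le\zeta\le C$ and $\mathbb E\zeta=1$, then

$$\mathbb E\sqrt\zeta=1-\tfrac12\mathbb E(\sqrt\zeta-1)^2\le e^{-c\operatorname{Var}\zeta}. \tag{3.1}$$

Second, call $u$ *sterile* if $V_{uj}\notin K-AK$ for all $j$. The children of a sterile vertex have empty cells. The vertices of generation $n$ are sterile independently of each other and of $\mathcal F_n$, with a probability $1-\beta\in(0,1)$.

*Proof. Step 1: existence.* Given $\mathcal F_n$, the children of the different vertices $u$ make independent contributions to $Y_{n+1}$. Each has mean $y_u$ and is at most $Cy_u$. By Lemma 3.1,

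$$\mathbb E(Y_{n+1}-Y_n)^2\le C\,\mathbb E\sum_{|u|=n}|\Delta_u|^2\le C/\Gamma_n. \tag{3.2}$$

If $h>0$ or $D\ge2$, this is summable. The martingale is then bounded in $L^2$, and $\mathbb E Y_\infty=\int g\psi>0$.

*Step 2: extinction.* Suppose $\Gamma_n\le Cn$. Because of sterility, the contribution of $u$ has conditional variance at least $(1-\beta)y_u^2$. On $\{Z_n>0\}$, the ratio $Y_{n+1}/Y_n$ is therefore bounded and has conditional variance at least $c/Z_n$. By (3.1),

$$\sqrt{Y_n}\,\exp\Big(c\sum_{k<n}1/Z_k\Big),$$

set to zero after extinction, is a nonnegative supermartingale. So it is almost surely bounded.

Put $\Theta_n=(\log n)^{-1}\sum_{1\le k<n}Z_k/k^2$. On $\mathcal S$, Cauchy–Schwarz gives $\sum_{k<n}1/Z_k\ge(\log n)/\Theta_n$. Hence

$$\sup_n\ n^{c/\Theta_n}\,Y_n<\infty\quad\text{a.s. on }\mathcal S. \tag{3.3}$$

As $\mathbb E\Theta_n\le C$, Fatou's lemma and (3.3) give $Y_\infty=0$. Next,

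$$Z_k\le C\varepsilon^{-d}kY_k+Z_k^\varepsilon .$$

The contribution of the first term to $\Theta_n$ tends to 0 almost surely, and that of the second has mean at most $C\varepsilon$. So $\Theta_n\to0$ in probability. By (3.3), $n^{2d+2}Y_n\mathbf 1_{\mathcal S}\to0$ in probability.

However, for $\varepsilon=n^{-2}$, we have $Z_n^\varepsilon=0$ with probability at least $1-C/n$. In that case $Y_n\ge cn^{-2d-1}$ on $\mathcal S$. Thus $\mathbb P(\mathcal S)=0$.

*Step 3: the case $h>0$.* Apply Lemma 3.1 with $\varepsilon=1/(n^2\Gamma_n)$ and the Borel–Cantelli lemma. Almost surely, for large $n$, all nonempty cells of generation $n$ have volume at least $e^{-C_1n}$.

Let $\Delta_u$ be such a cell. Two points of a cell of generation $k$ differ by some $z$ with $|z|,|A^kz|\le\operatorname{diam}K$. These $z$ form a set of volume at most $Ce^{-hk}$. So, for $k\ge n$,

$$\mathbb E\Big(\sum_{v\succeq u,\,|v|=k}|\Delta_v|^2\,\Big|\,\mathcal F_n\Big)\le C|\Delta_u|\min(|\Delta_u|,e^{-hk}).$$

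As in Step 1, the part of $Y_\infty$ coming from $u$ has conditional mean $y_u$ and conditional second moment at most $Cny_u^2$. It is therefore positive with a conditional probability $s_u\ge c/n$. Define $s_u$ in the same way for every nonempty cell, and consider the martingale

$$P_n=\mathbb P(Y_\infty>0\mid\mathcal F_n)=1-\prod_{|u|=n}(1-s_u).$$

We have shown that, almost surely for large $n$,

$$P_n\ge c\min(1,Z_n/n). \tag{3.4}$$

Let $\chi_u$ indicate that $u$ is not sterile. The conditional mean of $P_{n+1}$ given $\mathcal F_n$ and $(\chi_u)_{|u|=n}$ is $P'=1-\prod(1-s_u\chi_u/\beta)$. If $0<P_n\le1/2$, then $P_n\le\sum s_u\le2P_n$. In that case $P'\le2P_n/\beta$ and

$$\operatorname{Var}(P'\mid\mathcal F_n)\ge(1-P_n)^2\,\frac{1-\beta}\beta\sum s_u^2\ge\frac{cP_n^2}{Z_n}.$$

By Jensen's inequality and (3.1), $\sqrt{P_n}\exp\big(c\sum_{k<n}\mathbf 1_{\{0<P_k\le1/2\}}/Z_k\big)$ is a supermartingale. So it is almost surely bounded.

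On $\mathcal S\cap\{Y_\infty=0\}$ we have $P_n\to0$, so $Z_n=o(n)$ by (3.4). The supermartingale then forces $P_n=o(1/n)$, which contradicts (3.4). This event is therefore negligible. □

## 4. Size of the supremum

We set $\Lambda_n=hn+(D-1)\log n$, so that $\Gamma_n/n\asymp e^{\Lambda_n}$.

**Theorem 4.1.** *Suppose that $h>0$ or $D\ge2$. Then $\mathbb E(S_n)=O(n\Lambda_n)$ and, almost surely,*

$$\limsup_{n\to\infty}\frac{S_n}{n\Lambda_n}\le\kappa,\qquad\text{with}\qquad\lim_{n\to\infty}\frac{S_n}{n\Lambda_n}=\kappa\ \text{ on }\{Y_\infty>0\}.$$

*In particular, if $h>0$,*

$$\frac1{n^2}\sup_xN_n(x)\xrightarrow[n\to\infty]{\text{a.s.}}\kappa h\,\mathbf 1_{\mathcal S}.$$

### 4.1. Upper bound.

Fix $\eta>0$ and $\theta\in(0,1/\kappa)$, and take dominating processes of a small fixed mesh. There are at most $C\Gamma_n$ of them. Apply Lemma 2.1(1) to each one, and Lemma 2.1(4) to each of its generations. For large $n$ and $w\ge n$, this gives

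$$\mathbb P\Big(\max_{k\le n}S_k>(1+\eta)w\Big)\le C\Gamma_n\Big(\frac{e^{-\theta w/n}}n+ne^{-cw}\Big)\le Ce^{\Lambda_n-\theta w/n}.$$

Integrating in $w$ gives the bound on the mean.

For $w=(1+\eta)n\Lambda_n/\theta$, the right-hand side is summable along $n_j=\lceil(1+\eta)^j\rceil$. By Borel–Cantelli, the upper limit in the theorem is at most $(1+\eta)^4/\theta$. We let $\eta\to0$ and $\theta\to1/\kappa$.

### 4.2. Lower bound.

We build many disjoint populations whose masses follow a parabola. Between stages, we move their starting points in the expanding directions. Such a move barely affects the past, but it offers exponentially many futures.

Fix $\eta\in(0,1/10)$, take $j_0$ from Lemma 2.1(4), and let $n$ be large.

*Step 1: initial particles.* Let $n_0$ be the power of 2 in $(\eta n/2,\eta n]$, and let $\delta=n_0^{-2}$. Call $v$ *firm for $x$* if $U_v<g(X_v(x))-\delta$. Over at most $n$ generations, firm vertices form a perturbed process of size at most $Cn\delta=o(1)$.

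Let $\Delta_u'$ be the open set of $x$ for which every $v\preceq u$ is firm. By (6.1) below,

$$\mathbb E\sum_{|u|=n_0}|\Delta_u\setminus\Delta'_u|\le C/n_0.$$

Combine this with Lemma 3.1 and sum over the powers of 2. Almost surely,

$$\sum_{|u|=n_0}|\Delta'_u|\ge cY_\infty-o(1),\qquad \sum_{|u|=n_0}|\Delta_u|^2=o\big(\log^2n_0/\Gamma_{n_0}\big).$$

Let $H_n\in\mathcal F_{n_0}$ be the event that at least $\Gamma_{n_0}/\log^2n$ of these sets $\Delta'_u$ are nonempty. By Cauchy–Schwarz, $H_n$ holds for all large $n$, almost surely on $\{Y_\infty>0\}$. We now condition on $\mathcal F_{n_0}$ and assume $H_n$.

*Step 2: colonies.* Set

$$\omega=(1-5\eta)\kappa\Lambda_n/n,\qquad \tau_i=(n-n_0-j_0)(1+\eta)^{i-I}\quad(0\le i\le I),$$

$$t_i=\lceil\tau_i\rceil,\qquad L_i=t_{i+1}-t_i,\qquad w_i=\omega\tau_i^2.$$

Here $I$ is the largest integer for which $\omega\tau_0\ge b$, and $b$ is a large constant depending on $\eta$. Then $I=O(\log\Lambda_n)$ and $w_0\le2bt_0$. Since $\omega$ is bounded, $t_0\ge cb$. For $b$ large, $L_i$ and $w_i/L_i$ are thus large enough for Lemma 2.1(3), and $L_i\ge\eta\tau_i/(1+\eta)$.

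A *colony of rank $i$* consists of a point $x$ and a set $\mathcal P$ of vertices of generation $n_0+t_i$ such that

$$\sum_{u\in\mathcal P}\psi(X_u(x))\ge w_i,\qquad U_v<g(X_v(x))-\delta+i\ell n^{-4}\quad(v\preceq u\in\mathcal P).$$

As $I\ell n^{-4}<\delta$, the point $x$ lies in the cell of every $u\in\mathcal P$. Colonies with disjoint sets $\mathcal P$ have conditionally independent futures.

In each nonempty $\Delta'_u$, choose the first point of a fixed dense sequence, and follow the firm lines of descent of $u$. They give a colony of rank 0 with probability at least $c/n$:

- If $h=0$, then $t_0\to\infty$ and this is Lemma 2.1(2).
- If $h>0$, then $t_0$ is bounded. All descendants over $t_0$ generations are firm with probability bounded below, and $q^{t_0}\min\psi\ge2bt_0$ for $b$ large.

By Chernoff's bound, there are at least

$$m_0=\frac{c\,\Gamma_{n_0}}{n\log^2n}$$

disjoint colonies of rank 0, except with probability $e^{-m_0/4}$.

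*Step 3: from one rank to the next.* Let $E^+$ be the expanding subspace of $A$, and put $k=n_0+t_i$. The negative powers of $A$ are bounded on $E^+$. So every $z\in E^+$ with $|A^kz|\le cn^{-4}$ satisfies $\max_{j\le k}|A^jz|\le n^{-4}$.

The image of this set of $z$ under $A^{k+L_i}$ has volume at least $cn^{-4d}e^{hL_i}$ in $E^+$. The set therefore contains

$$J_i=\max\big(1,\lfloor cn^{-4d}e^{hL_i}\rfloor\big)$$

points whose images are more than $\operatorname{diam}K$ apart. When $h=0$, we take only $z=0$.

Given a colony $(x,\mathcal P)$ of rank $i$ and one of these $z$, follow for $L_i$ generations the lines of descent from $\mathcal P$ that are firm for $x+z$. By uniform continuity of $\psi$, the initial mass is at least $(1-o(1))w_i$. By Lemma 2.1(3), we obtain a colony of rank $i+1$ with probability at least

$$p_i=\exp\big(-(1+\eta)^2\omega(\tau_{i+1}-\tau_i)/\kappa\big).$$

Different choices of $z$ give disjoint colonies, by (2.1), because firm particles lie in $K$.

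For each old colony, the proportion of successful $z$ lies in $[0,1]$ and has mean at least $p_i$. These proportions are conditionally independent. By Chernoff's bound, at least $m_i$ disjoint colonies of rank $i$ yield at least

$$m_{i+1}=m_iJ_ip_i/2$$

disjoint colonies of rank $i+1$, except with probability $e^{-m_ip_i/8}$.

*Step 4: conclusion.* Since $(1+\eta)^3(1-5\eta)\le1-\eta$,

$$\log(m_ip_i)\ge\log m_0+\sum_{j<i}\log J_j-I\log2-(1-\eta)\Lambda_n\tau_i/n.$$

If $h=0$, then $\log m_0=\Lambda_n-O(\log\log n)$. The right-hand side is at least $\eta\Lambda_n-O(\log\log n)$.

If $h>0$, then $\log m_0\ge\eta hn/2-O(\log n)$ and $\sum_{j<i}\log J_j\ge h\tau_i-O(\log^2n)$. The right-hand side is at least $\eta hn/2-O(\log^2n)$.

In both cases $m_ip_i\ge n^{\eta/2}$ for all $i<I$. So a colony of rank $I$ exists, except with a probability that is summable in $n$. It lies in generation $n-j_0$. By Lemma 2.1(4), again with a summable exception,

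$$S_n\ge(1-\eta)w_I\ge(1-\eta)(1-5\eta)(1-2\eta)^2\kappa n\Lambda_n.$$

We apply Borel–Cantelli and let $\eta\to0$. The last assertion of Theorem 4.1 then follows from Theorem 3.2. □

*Remark 4.2.* When $h=0$ and $D\ge2$, we have not proved that $\mathcal S=\{Y_\infty>0\}$. The limit is established on the second event only.

## 5. Examples

The conditional forest of [ACDR16] consists of a coloured trajectory $(x_1,\dots,x_T)$, the trees issued from the uncoloured children of its particles, and $n_1-1$ further trees. We use three populations at time $T$:

- $\Xi_T$ is the supremum, over coloured trajectories, of the number of descendants of the coloured root;
- $N'$ is the population of the $n_1-1$ further trees;
- $\overline N$ is the population of an independent forest with $n_1$ roots.

With the true potentials, the stopping time (4.13) of [ACDR16] is geometric with parameter

$$p_T=\mathbb E\min\Big(1,\frac{\overline N}{N'+\Xi_T}\Big).$$

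Larger dominating potentials can only decrease $p_T$.

### 5.1. A compactly supported potential.

Let $G_k=G$ be Lipschitz, compactly supported and nonzero. In the offspring law (4.1) of [ACDR16], put all the nonzero mass on $q$. For $q$ large, there is an $\alpha$ such that $g=\alpha G$ satisfies Hypotheses 1 and 2. The coupling of [ACDR16] is then that of Section 2.1. We take the initial density $\int\nu(dx)f(\cdot-Ax)$, which keeps the mean population equal to $n_1$.

**Theorem 5.1.** *Set $b_T=T$ if $h=D=0$, $b_T=T^2\log T$ if $h=0$ and $D\ge2$, and $b_T=T^3$ if $h>0$. As $T\to\infty$,*

$$n_1/b_T\to\infty\ \Longrightarrow\ p_T\to1,\qquad\qquad n_1/b_T\to0\ \Longrightarrow\ p_T\to0.$$

*If $h=0$ and $D=1$, the first implication holds with $b_T=T^2$ and the second with $b_T=T^2/\log^3T$.*

*The expected number of descendants of the coloured root, over all generations, that exist for at least one trajectory is of order $T^{D+2}$ if $h=0$, and $T^De^{hT}$ if $h>0$.*

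*Proof.* Each coloured particle before time $T$ has $q-1$ uncoloured children. The position of each ranges over $\mathbb R^d$ as $x_k$ varies, and different $x_k$ are optimised separately. So there are independent variables $S_n^{(j)}$, distributed as $S_n$, with

$$q\sum_{n=0}^{T-3}S_n^{(1)}\le\Xi_T\le q+q\sum_{n=0}^{T-3}\sum_{j=1}^{q-1}S_n^{(j)}.$$

Theorem 4.1 gives $\mathbb E\,\Xi_T\le Cb_T$ when $h>0$ or $D\ge2$. In the other cases, this follows from $S_n\le Z_n$ and Lemma 3.1. By Lemma 2.1(2), $\overline N$ and $N'$ have variance at most $Cn_1T$. If $n_1/b_T\to\infty$, both are equivalent to $n_1$ in probability, and $p_T\to1$.

Since $\overline N/n_1$ is tight, the second implication follows once $b_T/\Xi_T$ is tight. There are three cases.

- If $h>0$ or $D\ge2$, then $\mathbb P(S_n\ge\kappa n\Lambda_n/2)\ge c$ for large $n$. We apply the law of large numbers to these events for $T/2\le n\le T-3$.
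- If $h=D=0$, Lemma 2.1(2) gives $\mathbb P(S_n\ge n)\ge c/n$. Hence $\limsup_T\mathbb P(\Xi_T<\varepsilon T)\le\varepsilon^c$.
- If $h=0$ and $D=1$, take $k=\lfloor n/2\rfloor$. By (3.2) and the Paley–Zygmund inequality, $\mathbb P(Y_k\ge c)\ge c/\log n$. By Lemma 3.1, $\sum_{|u|=k}|\Delta_u|^2\le(\log^2n)/n$ except with probability $C/\log^2n$. Thus $Z_k\ge cn/\log^2n$ with probability at least $c/\log n$. Choose a point in each cell and apply Lemma 2.1(2) to the independent subtrees. This gives $\mathbb P(S_n\ge n)\ge c/\log^3n$, and Chernoff's bound concludes.

Finally, by Lemma 3.1, the expected number of particles is of order $\sum_{n\le T-3}\sum_{k\le n}\Gamma_k$. □

Contraction is therefore not needed for coalescence. The union of the conditional forests has polynomial expected size exactly when the entropy is zero. For a random walk ($A=\mathrm{Id}$, so $D=d$), surviving starting points can exist in the plane but not on the line. For one position–velocity pair, $D=3$, and $S_n\sim2\kappa n\log n$ with positive probability.

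### 5.2. Gaussian filter.

We now take the model of [ACDR16, Hypotheses 4 and 5], in any dimension and with any real $a\ne0$. Thus $A=a\,\mathrm{Id}$, the signal noise is $\mathcal N(0,\sigma^2\mathrm{Id})$, and the observation $O_k$ is $X_k$ plus a noise $\mathcal N(0,s^2\mathrm{Id})$. The predictive laws $\pi_k$ are Gaussian with constant covariance $\sigma_\infty^2\mathrm{Id}$. We normalise $G_k(x)=\exp(-|x-O_k|^2/2s^2)$.

We use three properties of the number of children at time $k$. It is nondecreasing in the potential under the coupling, it has mean $G_k(x)/\pi_k(G_k)$, and it is at most some $q_k\le2/\pi_k(G_k)$.

**Proposition 5.2.** *Let $\gamma=1,2,3$ according as $|a|<1$, $|a|=1$, $|a|>1$. For every $\eta>0$, under the joint law of the observations and the simulation,*

$$\mathbb P(\Xi_T\le T^{\gamma+\eta})\xrightarrow[T\to\infty]{}1.$$

*Proof.* Let $M$ be the signal kernel and $Q_k=G_kM/\pi_k(G_k)$. Put $Q_{k,n}=Q_k\cdots Q_{n-1}$ and $F_{k,n}=\|Q_{k,n}1\|_\infty\ge1$.

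For $n>k$, $Q_{k,n}1(x)$ is the likelihood of $O_k,\dots,O_{n-1}$ given $X_k=x$, divided by their predictive density. The generalised least squares estimator of $x$ is sufficient, with law $\mathcal N(x,\varsigma^2\mathrm{Id})$. Observing $O_k$ and $X_{k+1}$ would be more informative, so $\varsigma^{-2}\le s^{-2}+a^2\sigma^{-2}$. Hence

$$F_{k,n}=(1+\sigma_\infty^2/\varsigma^2)^{d/2}e^{|\xi|^2/2}\le Ce^{|\xi|^2/2},$$

where $\xi$ is standard Gaussian given $O_1,\dots,O_{k-1}$. For every $p\in(0,1)$, the variables $F_{k,n}$ and $F_{k,k+1}F_{k+1,T}$ thus have uniformly bounded $p$-th moments. So, with probability tending to 1,

$$\max_{k\le n\le T}F_{k,n}\le T^3,\qquad \Sigma:=\sum_{k<T}F_{k,k+1}F_{k+1,T}\le T^{1+\eta/3}.$$

We fix such observations, and we may assume $\eta<1$. Since $q_k\le2F_{k,k+1}$, there are at most $2\Sigma$ possible uncoloured children of coloured particles. We maximise the progeny of each separately.

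For large $T$, $r\le1$ and $|z|\le r/\log T$, distinguishing whether $|x-O_k|\le\log T$ gives

$$G_k(x+z)\le(1+Cr)G_k(x)+T^{-10}.$$

With probability tending to 1, none of these children can reproduce when placed farther than $\log T$ from the current observation. We cover the remaining positions by $C(\log T)^{2d}\Gamma_T$ translates of $B_T/\log T$. On each translate we dominate as in Section 2.3, using the above bound truncated at 1. The dominating mean operators satisfy

$$Q_k^+\le(1+Cr'_k)\widehat Q_k,\qquad \widehat Q_k=Q_k+T^{-7}M,\qquad \sum_kr_k'\le d.$$

Expanding at the first occurrence of $T^{-7}M$ gives

$$\|\widehat Q_{k,T}1\|_\infty\le F_{k,T}+T^{-3}\max_n\|\widehat Q_{n,T}1\|_\infty.$$

The maximum is therefore at most $2T^3$, and $Q^+_{k,T}1\le CF_{k,T}$. The total expected final population of all the dominating processes is at most $C(\log T)^{2d}\Gamma_T\Sigma$. This settles the case $|a|<1$.

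For the other cases, let $\phi_k(x)=\mathbb E(e^{\lambda N})-1$, where $N$ is the final population of a dominating process started from $x$ at time $k$. For $\lambda\le1$,

$$\phi_T\le2\lambda,\qquad \phi_k\le e^{q_k\|\phi_{k+1}\|_\infty}Q_k^+\phi_{k+1}.$$

Take $\lambda=c/\Sigma$ with $c$ small. Backward induction gives $\phi_k\le4\lambda Q^+_{k,T}1\le C$, because the exponents add up to at most $C\lambda\Sigma\le\log2$. Thus $\mathbb P(N>y/\lambda)\le Ce^{-y}$.

A union bound over children and translates now gives $\Xi_T\le C\Sigma^2\log(T\Gamma_T)$ with probability tending to 1. We conclude by (2.3). □

## 6. Appendix

### 6.1. Estimates for perturbed processes.

*Proof of Lemma 2.1.* We have $\|R_k-R\|\le C\|g_k-g\|_1$. For a perturbation of size $\varepsilon\le1$, a telescoping sum therefore gives

$$\|R_{j+1}\cdots R_k-R^{k-j}\|\le C\varepsilon. \tag{6.1}$$

We first show that, for each real $\theta<1/\kappa$ and one initial particle at $x\in K$,

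$$L\big(\mathbb Ee^{\theta W_L/L}-1\big)=\frac{\theta\,\psi(x)}{1-\kappa\theta}+O(\varepsilon+1/L) \tag{6.2}$$

as $\varepsilon\to0$ and $L\to\infty$, uniformly in $x$ and in the perturbation.

Let $\phi_j$ be the left-hand side when the initial particle is placed in generation $L-j$. Then $\phi_0=\theta\psi+O(1/L)$ and

$$\phi_{j+1}=L\Big[\Big(1+\frac{R_{L-j}\phi_j}{qL}\Big)^q-1\Big].$$

Put $\alpha(t)=\theta/(1-\kappa\theta t)$ and $B=1+\|\psi\|_\infty\max_{[0,1]}|\alpha|$. Let $j_*$ be the first index with $\|\phi_j\|_\infty>B$, or $L$ if there is none. For $j<j_*$,

$$\phi_{j+1}=R_{L-j}\phi_j+\frac{q-1}{2qL}(R_{L-j}\phi_j)^2+O(L^{-2}).$$

We iterate this identity and apply (2.2) and (6.1). For $j\le j_*$, we get

$$\phi_j=\alpha_j\psi+O(\varepsilon+1/L),\qquad \alpha_j=\theta+\frac{q-1}{2qL}\sum_{i<j}\nu\big((R_{L-i}\phi_i)^2\big).$$

The $\alpha_j$ are bounded, and substituting the first relation into the second gives

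$$\alpha_j=\theta+\frac\kappa L\sum_{i<j}\alpha_i^2+O(\varepsilon+1/L).$$

The numbers $\alpha(j/L)$ satisfy the same relation. By Gronwall's lemma, $\alpha_j=\alpha(j/L)+O(\varepsilon+1/L)$. Hence $\|\phi_{j_*}\|_\infty<B$, so $j_*=L$. This proves (6.2).

(1) If $g_k\ge g$, then $e^{\theta W_k/L}-1$ is a nonnegative submartingale. We apply Doob's inequality and (6.2).

(2) Both sides of (6.2) are convex in $\theta$, up to the error term, so the derivatives converge as well. Under the law biased by $W_L$, the Laplace transform of $W_L/L$ thus tends to $(1-\kappa\theta)^{-2}$. The limit is a Gamma law, which charges $(b,2b)$. This gives the first bound. The second follows by adding (6.2) at $\theta$ and $-\theta$.

(3) Suppose there is a sequence of counterexamples with $\varepsilon_0\to0$. After deleting initial particles, we may assume $W_0/w\to1$. By independence and (6.2),

$$\frac Lw\log\mathbb Ee^{\theta W_L/L}\longrightarrow\frac\theta{1-\kappa\theta}\qquad(\theta<1/\kappa).$$

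By monotonicity, the limit is $+\infty$ for $\theta\ge1/\kappa$. This limit function is lower semicontinuous, finite near 0, differentiable on its domain and steep. The Gärtner–Ellis theorem [DZ98, Theorem 2.3.6] then gives a large deviation principle for $W_L/w$ at speed $w/L$. The rate function is the Legendre transform, $(\sqrt z-1)^2/\kappa$. Its infimum over $z>(1+\eta)^2$ is $\eta^2/\kappa$, which is less than $(1+\eta)\eta^2/\kappa$. This is a contradiction.

(4) By (2.2) and (6.1), $|\mathbb EN_{j_0}-W_0|\le\eta W_0/2$ for $j_0$ large and $\varepsilon_0$ small. Moreover, $N_{j_0}$ is a sum of at most $Cw$ independent variables bounded by $q^{j_0}$. We apply Hoeffding's inequality. □

### 6.2. A volume computation.

**Lemma 6.1.** *For $n\ge1$, $|B_n|\asymp e^{-hn}n^{-D}$.*

*Proof.* Changing the norm on $\mathbb R^d$ only affects constants. So we may treat separately the contracting subspace, the expanding subspace, and each real Jordan block of modulus 1.

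On the contracting subspace, $\|z\|_n\asymp|z|$. On the expanding subspace, $\|z\|_n\asymp|A^nz|$, which gives the factor $e^{-hn}$.

A block of modulus 1 and size $m$ is conjugate to $\lambda(\mathrm{Id}+J)$ on $\mathbb R^m$ or $\mathbb C^m$, where $J$ is the nilpotent shift. For $n\ge m$, consider the norms

$$(c_0,\dots,c_{m-1})\mapsto\frac1n\sum_{k=0}^n\Big|\sum_{j<m}n^{-j}\binom kjc_j\Big|.$$

They converge to the norm $\int_0^1|\sum_jt^jc_j/j!|\,dt$, so they are uniformly equivalent to $\sum_j|c_j|$. Taking $c_j=n^jJ^jz$, we obtain

$$\|z\|_n\asymp\sum_{j<m}n^{j+1}|J^jz|\asymp\sum_{i=1}^mn^i|z_i|.$$

The volume factor is $n^{-m(m+1)/2}$ for real $\lambda$. Otherwise it is the square of this, which accounts for the blocks of both $\lambda$ and $\bar\lambda$. □
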